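# A CAPACITY LIMIT FOR UTILITY GATING IN CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Utility-based perturbed gradient descent (UPGD-W) can perform better when only a small part of a network is gated. We ask how many parameters can be gated before the gate obstructs learning. We analyze the implemented gate, including its moving average, global normalizer and sigmoid, in the limit of small step size. For high-dimensional Gaussian regression with $N$ coefficients of equal magnitude, the answer is
$$n=\frac{4\log N}{1-\beta},$$
where $\beta$ is the utility smoothing rate. With noiseless labels, full gating recovers the target exactly if $N<n$ and learns nothing from a zero start if $N>n$. With noisy labels and unlimited data, it attains the risk of least squares on $n$ examples, until it collapses to the zero predictor. We determine the long-run solution for partial gating, unequal magnitudes and weight decay. Well below capacity, we prove that after a change in the head, output-only gating is best, followed by full, no, and hidden-only gating. We also show that a gated head can stall a two-layer linear network.

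## 1 INTRODUCTION

Continual learning requires an optimizer that keeps adapting as data change. UPGD-W pursues this by damping updates to parameters that it estimates to be useful (Elsayed & Mahmood, 2024). Anonymous (2026) report that gating only the output layer, which holds 0.16%–2.5% of the parameters, beats full gating on three label-permutation benchmarks. This suggests a question: is there a limit to how many parameters can be gated?

Their diffusion model treats the gate as a positive function of the current parameters. Without noise or weight decay, such a gate always decreases the loss, however many parameters it covers. The implemented gate also depends on the example whose gradient it multiplies. Heuristically, this adds a decay term proportional to $g_i^2\theta_i$ to each gated update. The term is small, but it points toward zero in every coordinate, while the signal available to each coordinate weakens as the dimension grows. We show that this competition has a sharp threshold.

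**Contributions.** First, we derive an exact decomposition of the mean gated update that accounts for the random global normalizer (Lemma 3.2). Second, we determine the long-run behavior in high dimension, including the sharp capacity $n$ (Theorem 3.4, Corollary 3.5). Third, we rank the gating placements after a task change (Theorem 4.1) and show that the same scale $n$ limits a network with a trained representation (Theorem 5.1).

Bias caused by a multiplier that depends on the current gradient is well known for Adam. Appendix C compares our results with that literature.

## 2 BACKGROUND

**Layer-Selective UPGD-W.** Let $G$ be the set of gated parameters and $U$ its complement. Starting from $m_0=0$, the algorithm of Anonymous (2026, Appendix A) computes
$$m_{t,i}=\beta m_{t-1,i}-(1-\beta)g_{t,i}\theta_{t,i},\qquad d_t=\max\Big(\max_{j\le N}m_{t,j},\,d_0\Big),$$
$$\theta_{t+1,i}=(1-\eta\lambda)\theta_{t,i}-\eta a_{t,i}(g_{t,i}+\varepsilon_{t,i}).\tag{1}$$
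Here $g_t$ is the gradient on one fresh example, $\varepsilon_t\sim\mathcal N(0,\sigma^2I)$, and $d_0>0$ is a numerical floor, set to $10^{-8}$ in their implementation. With $\varsigma$ the logistic sigmoid,
$$a_{t,i}=\varsigma\Big(-\frac{m_{t,i}}{(1-\beta^t)d_t}\Big)\quad(i\in G),\qquad a_{t,i}=\tfrac12\quad(i\in U).$$

**Regression Model.** Examples satisfy $x\sim\mathcal N(0,I_N)$ and $y=\langle\theta^*,x\rangle+\nu\zeta$, with independent standard normal $\zeta$. The loss is $\frac12(\langle\theta,x\rangle-y)^2$. We write $e=\theta-\theta^*$ and call $R(\theta)=\|e\|^2+\nu^2$ the risk. Splitting the coordinates into a head and a representation block gives the additive model that Anonymous (2026, Appendix D) simulate with constant gains.

## 3 THEORETICAL FRAMEWORK

### 3.1 Continuous-Time Dynamics

Freeze $\theta$, run the moving average from the infinite past, and let $F_i(\theta)=\mathbb E[a_ig_i]$. The averaged flow is
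$$\dot\theta=-\lambda\theta-F(\theta).\tag{2}$$

**Lemma 3.1 (Small-Step Limit).** *In the regression model, and in the network of Section 5, let $\theta(\tau)$ solve (2) on $[0,T]$. Start (1) at $\theta(0)$. Then $\max_{t\le T/\eta}\|\theta_t-\theta(t\eta)\|\to0$ in probability as $\eta\to0$.*

The normalizer depends on every coordinate of every past gradient. We handle this by conditioning on the moving average $h$ of the gradients, which determines all the gates.

**Lemma 3.2 (Exact Shrinkage Identity).** *Fix $\theta$ with $R>0$ in the regression model. There are scalar functions $A\ge0$ and $B$ of the residuals, given in Appendix A, such that the latest gradient satisfies*
$$\mathbb E[g\mid\text{residuals},h]=Ah+Be.$$
*Consequently, for $i\in G$ and $T_i=\tanh(\theta_ih_i/2d)$,*
$$2F_i=e_i+b_i,\qquad b_i=\mathbb E[Ah_iT_i]+e_i\,\mathbb E[BT_i].\tag{3}$$

The variable $Ah_iT_i$ always has the sign of $\theta_i$, and its magnitude decreases with $d$. Bounds on the normalizer therefore give bounds on the shrinkage. In high dimension they give $b_i\approx\sqrt{R/n}\;\theta_i/\|\theta\|_\infty$, in the sense made precise by Lemma B.1.

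### 3.2 Gating Capacity

**Assumption 3.3 (Proportional Regime).** Let $N\to\infty$ with $\lambda\ge0$ and $d_0$ fixed.

- The rate $\beta$ varies so that $N/n$ has a positive finite limit. The ratios $\nu^2/n$ and $\|\theta_U^*\|^2/n$ have finite limits, and $\|\theta_G^*\|/\sqrt n\to\ell$.
- On $G$, the magnitudes $|\theta_i^*|$ lie in a fixed interval $[w_0,w_G]$ with $w_0>0$. For each $\delta>0$, at least a constant multiple of $N$ of them exceed $w_G-\delta$.
- The same holds on $U$ with a constant $w_U$, or $U$ is empty and $w_U=0$.

Define
$$\theta^{(c)}=\frac{(c\,\theta_G^*,\ \theta_U^*)}{1+2\lambda},\qquad q(c)=\lim_{N\to\infty}\sqrt{R(\theta^{(c)})/n}.$$
The ungated flow converges to $\theta^{(1)}$. Set
$$\Gamma(c)=1-c-\frac{q(c)}{\max(w_G,\,w_U/c)},\qquad c_*=\inf\{c\in(0,1]:\Gamma(c)\le0\}.$$

**Theorem 3.4 (Gating Capacity).** *Under Assumption 3.3, the flow (2) behaves as follows.*

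*(i) If $q(1)>0$, then uniformly over all initial points,*
$$\lim_{N\to\infty}\ \limsup_{\tau\to\infty}\|\theta(\tau)-\theta^{(c_*)}\|_\infty=0.\tag{4}$$

*(ii) If $\nu=\lambda=0$ and $\ell<\max(w_G,w_U)$, then for all large $N$ every trajectory converges to $\theta^*$.*

*(iii) If $\nu=\lambda=0$ and $\ell>\max(w_G,w_U)$, then $c_*=w_U/\ell$. For each fixed $c_0<1$, (4) holds uniformly over initial points with $\theta_i/\theta_i^*\in[0,c_0]$ on $G$ and $\theta_i/\theta_i^*\in[0,1]$ on $U$.*

Part (i) covers positive weight decay and any nonvanishing proportion of label noise. In the noiseless case, the transition is discontinuous exactly when $w_G>w_U$. Above the threshold, a fully gated learner started at $0.99\,\theta^*$ unlearns the target.

**Corollary 3.5 (Effective Sample Size).** *In the same regime, let $\theta^*\in\{\pm1\}^N$, $\lambda=0$ and $\theta(0)=0$. Up to $o(N)$, the long-run risk is as follows, where inequalities refer to limiting ratios.*

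| Labels | Gating | Long-run risk |
|---|---|---|
| Noiseless | Full | $0$ if $N<n$, and $N$ if $N>n$ |
| Noiseless | $k$ parameters, with $N-k\asymp N$ | $0$ if $k<n$, and $(\sqrt k-\sqrt n)^2$ if $k>n$ |
| $\nu^2\asymp N$ | Full | $\dfrac{\nu^2}{1-N/n}$ if $N+\nu^2<n$, and $N+\nu^2$ otherwise |

Least squares on $n$ Gaussian examples has expected risk $\nu^2(n-1)/(n-N-1)$ when $n>N+1$ (Breiman & Freedman, 1983). This matches the last row, although the gated learner sees unboundedly many examples. The ungated flow reaches the optimal risk $\nu^2$.

**Remark 3.6 (Delayed Gating).** Suppose the gate uses $m_{t-1}$ in place of $m_t$, as proposed for Adam's multiplier by Zhou et al. (2019) and Taniguchi et al. (2024). Independence then gives $F_i=\mathbb E[a_i]e_i$, with $a_i\ge\varsigma(-1)>1/4$. For $\lambda=0$, the flow converges exponentially to $\theta^*$ for every $N$, $\beta$ and $\nu$.

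**Takeaway 1.** The utility memory acts as a sample size. A smaller step size does not remove the resulting limit, but delaying the gate by one step does.

## 4 GATING PLACEMENT AFTER A TASK CHANGE

Below capacity, shrinkage can help, because it grows with the risk and erases outdated weights. Consider a head of $N_W$ coordinates and a representation block of $N_\phi$ coordinates, with coefficients $\pm1$ and $\nu=\lambda=0$. The learner starts at the solution of the previous task. The new task flips half of the head coefficients.

Let $N_\phi/N_W\to P\in[1,\infty)$ and $2N_W/n\to\kappa^2$. For each placement, define the cumulative risk
$$\mathcal C=\lim_{N\to\infty}\frac1{N_W}\int_0^TR(\theta(\tau))\,d\tau.$$

**Theorem 4.1 (Placement Ordering).** *For every $T>0$ and $P\ge1$, and all sufficiently small $\kappa>0$, these limits exist and*
$$\mathcal C_{\rm output}<\mathcal C_{\rm full}<\mathcal C_{\rm none}<\mathcal C_{\rm hidden}.$$

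The three gated variants appear in the order that Anonymous (2026) observe under label permutation. Gating the changed block gives a gain of order $\kappa$. Gating the unchanged block has a cost of order $\kappa^2$.

## 5 GATING WITH A TRAINED REPRESENTATION

Consider $f(x)=\langle W,\phi x\rangle$, with head $W\in\mathbb R^p$ and representation $\phi\in\mathbb R^{p\times D}$, so that $N=p(D+1)$. Let $x\sim\mathcal N(0,I_D)$ and $y=\langle v^*,x\rangle$ with $\|v^*\|=1$. Both layers are trained on squared loss, with output-only gating and $\lambda=0$. The next result holds in finite dimension and for every $\beta\in[0,1)$.

**Theorem 5.1 (Stalled Representation).** *There is an absolute constant $c>0$ with the following property. Set $\delta=c/\sqrt n$. Suppose the rows $\phi_j(0)$ are unit vectors and*
$$\|v^*\|_\infty\le\delta,\qquad\max_j|\langle\phi_j(0),v^*\rangle|\le\delta,\qquad\max(\|W(0)\|_\infty,\,d_0\sqrt n)\le\delta/p.$$
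*Then, for all $\tau\le c/(4d_0n)$, the flow satisfies $\|\phi^\top W\|\le2\delta$ and $\max_j\|\phi_j-\phi_j(0)\|\le\delta$.*

For example, take $\phi(0)=I$, $W(0)=0$ and $v^*\in\{\pm D^{-1/2}\}^D$, with $n/c^2\le D\le c/(d_0n)$. The gated network stays near the zero predictor for a time set by the numerical floor. The ungated flow conserves $\phi\phi^\top-WW^\top=I$ (Du et al., 2018). Hence $\phi^\top\phi\succeq I$, and its risk is at most $\exp(-\tau)$.

**Takeaway 2.** Well below capacity, the gate is best placed on the block that changes. When all feature–label correlations are well below $n^{-1/2}$, even output-only gating can stall learning.

## 6 CONCLUSION

The implemented utility gate has a capacity that a deterministic model of the gate does not reveal. In Gaussian regression with equal magnitudes, it equals $4\log N/(1-\beta)$ parameters. One shrinkage mechanism accounts for both the advantage of output-only gating well below capacity and the collapse of full gating above it.

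## AI USE STATEMENT

A language model produced this paper, including its proofs. No experiments were run.

## REFERENCES

S. An and X. Huo. Adaptive optimizers can get a policy ranking wrong: Momentum, dependent data, and a two-run remedy. arXiv:2611.01216, 2026.

Anonymous. Layer-selective utility gating for continual learning. Under review at ICLR 2027, 2026.

A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *JASA*, 1983.

S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

M. Elsayed and A. R. Mahmood. Addressing loss of plasticity and catastrophic forgetting in continual learning. *ICLR*, 2024.

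S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.

L. Ljung. Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control*, 1977.

N. Nayak et al. Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756, 2026.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. *NeurIPS*, 2024.

Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

Z. Zhou et al. AdaShift: Decorrelation and convergence of adaptive learning rate methods. *ICLR*, 2019.

## A NOTATION AND SETUP

Write
$$\gamma=1-\beta,\qquad\Lambda=\sqrt{2\log N},\qquad q=\sqrt{R/n},\qquad s=\sqrt{\gamma R/2}=q\Lambda.$$
At frozen $\theta$, let $x^{(l)}$ be the input from $l$ steps ago and $\sqrt R\rho_l$ its residual, prediction minus label. The $\rho_l$ are independent standard normals. Define
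$$h=\gamma\sqrt R\sum_{l\ge0}\beta^l\rho_lx^{(l)},\qquad Q=\gamma\sum_{l\ge0}\beta^l\rho_l^2,\qquad S=2\gamma\sum_{l\ge0}\beta^{2l}\rho_l^2,$$
$$A=2\rho_0^2/S,\qquad B=\rho_0^2-AQ.$$
Then $m_i=-\theta_ih_i$. On $G$, we have $a_i=(1+T_i)/2\ge\varsigma(-1)>0.26$, because $m_i\le d$.

Direct computation gives $\mathbb EQ=1$, $\mathbb ES=2/(1+\beta)$, and variances $O(\gamma)$. Minkowski's inequality bounds each positive moment of $Q$ and $S$ uniformly in $\beta$. With $L=\lceil1/(2\gamma)\rceil$, we have $\beta^l\ge1/2$ for $l<L$, so
$$S\ge\frac1{4L}\sum_{l<L}\rho_l^2.\tag{5}$$
Each negative moment of $S$ is therefore bounded for small $\gamma$. As $\gamma\to0$, it follows that
$$Q,S\to1,\qquad A\to2\rho_0^2,\qquad B\to-\rho_0^2\qquad\text{in every }L^p,\ p<\infty.\tag{6}$$
Since also $A\le1/\gamma$, the expectation $\mathbb E|B|$ is bounded uniformly over $\beta\in[0,1)$.

Under Assumption 3.3, $\gamma\asymp(\log N)/N$. Thus $1/\gamma=o(N)$ and $\Lambda\sqrt\gamma\to0$. Constants $C$ may change between lines.

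## B FULL PROOFS

### B.1 Proof of Lemma 3.1

Choose a ball containing the solution path in its interior. Evaluate gradients, utilities and weight decay at the projection of $\theta_t$ onto this ball. The modified recursion agrees with (1) until exit, so it suffices to prove the claim for it.

Its increments are $O(\eta)$ in every $L^p$. Gradients and utilities are bounded and Lipschitz in $\theta$, with constants $C(1+\|x\|^2+y^2)$. The gate is Lipschitz in $m$, because $d\ge d_0$ and $(1+|z|)\varsigma'(z)$ is bounded. The same bound shows that bias correction changes the gate by $O(\beta^t)$. In particular, $F$ is locally Lipschitz.

Let $J=\lceil\eta^{-1/2}\rceil$. For $t>J$, let $X_t$ be the gated gradient computed at the frozen parameter $\theta_{t-J}$ from examples $t-J+1,\dots,t$, without bias correction. By Hölder's inequality, it differs from the true gated gradient by $O(J\eta+\beta^J)$ in $L^1$. Its conditional mean given the history through step $t-J$ differs from $F(\theta_t)$ by the same order.

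The centered $X_t$ form $J$ interleaved martingale difference sequences. By Doob's inequality, their largest partial sum up to $T/\eta$, multiplied by $\eta$, has expected norm $O(\sqrt{J\eta})$. Injected noise contributes $O(\sqrt\eta)$, and the first $J$ steps contribute $O(J\eta)$. The recursion thus satisfies the integral form of (2) with a uniform error that vanishes in probability. Grönwall's inequality completes the proof. ∎

### B.2 Proof of Lemma 3.2

Let $\Sigma=I-ee^\top/R$. Gaussian conditioning gives $x^{(l)}=\rho_le/\sqrt R+z_l$, where the $z_l\sim\mathcal N(0,\Sigma)$ are independent of each other and of the residuals. Hence
$$g=\rho_0^2e+\sqrt R\rho_0z_0,\qquad h=Qe+s\sqrt S\,Z,\tag{7}$$
with $Z\sim\mathcal N(0,\Sigma)$ independent of the residuals.

Given the residuals, $(g,h)$ is jointly Gaussian, with $\operatorname{Cov}(h)=s^2S\Sigma$ and $\operatorname{Cov}(g,h)=2s^2\rho_0^2\Sigma$. So $g-Ah$ is conditionally independent of $h$ and has conditional mean $Be$. Since $T_i$ is a function of $h$, equation (3) follows. ∎

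### B.3 Bounds on the Shrinkage

**Lemma B.1.** *Under Assumption 3.3, fix $K\ge1$. The following hold for large $N$, uniformly over $i\in G$ and $\theta$ with $R>0$.*

*(a) If $\|\theta\|_\infty\le w$, $1/K\le w\le K$ and $q\ge1/K$, then $\operatorname{sgn}(\theta_i)b_i\ge q|\theta_i|/w-o(1)$.*

*(b) Suppose at least $N/K$ coordinates satisfy $|\theta_j|\ge w>0$. If $|\theta_i|\le Kw$ and $|e_i|\le Ks$, then $|b_i|\le q|\theta_i|/w+o(q+|e_i|)$.*

*(c) There are absolute constants $K_0,c_1>0$ such that $F_ie_i\ge c_1e_i^2$ whenever $|e_i|\ge K_0s$ or $\theta_ie_i\ge0$.*

*Proof of (a).* Here $\|e\|_\infty$ and $q$ are bounded, and $s\to\infty$. By (6) and (7), $h_i/s-Z_i\to0$ in every $L^p$, and $\operatorname{Var}Z_i\to1$. Thus $\mathbb E[Ah_i^2]/s^2\to2$.

Fix a small $\delta>0$, and let $\mathcal E$ be the event
$$|Q-1|,|S-1|\le\delta,\qquad\|Z\|_\infty\le(1+\delta)\Lambda,\qquad\delta\le|h_i|/s\le1/\delta.$$
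A union bound gives $\mathbb P(\mathcal E^c)\le C\delta$ for large $N$. On $\mathcal E$, for large $N$, we have $d\le(1+3\delta)ws\Lambda$ and $|Be_i|\le\delta A|h_i|$. Therefore
$$\operatorname{sgn}(\theta_i)(Ah_i+Be_i)T_i\ge(1-\delta)A|h_i|\tanh\frac{|\theta_ih_i|}{2(1+3\delta)ws\Lambda}\ge(1-5\delta)\frac{|\theta_i|Ah_i^2}{2ws\Lambda}.$$
The last step holds because the argument of $\tanh$ is at most $1/(\delta\Lambda)$.

Off $\mathcal E$, the left side is at least $-|Be_i|$. Taking expectations and applying Cauchy–Schwarz on $\mathcal E^c$ gives
$$\operatorname{sgn}(\theta_i)b_i\ge q|\theta_i|/w-C\sqrt\delta-o(1).$$
Now let $\delta\to0$.

*Proof of (b).* Since $\sum_je_j^2/s^2\le2/\gamma=o(N)$, the set $\mathcal I=\{j:|\theta_j|\ge w,\ |e_j|\le s\}$ has at least $N/(2K)$ elements. With an independent standard normal $\zeta'$, the vector $\xi=Z+\zeta'e/\sqrt R$ is standard Gaussian. Let $\mathcal E$ now be the event
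$$Q\le2,\qquad\sqrt S\ge1-\delta,\qquad|\zeta'|\le\gamma^{-1/2},\qquad\max_{j\in\mathcal I}(-\operatorname{sgn}(\theta_j)\xi_j)\ge(1-\delta)\Lambda.$$
The first three conditions fail with probability $O(\gamma)$ by Chebyshev's inequality. A standard normal exceeds $(1-\delta)\Lambda$ with probability $N^{-(1-\delta)^2+o(1)}$. By independence, the last condition fails with probability at most $\exp(-N^\delta)$. Hence $\mathbb P(\mathcal E^c)=O(\gamma)$.

On $\mathcal E$, we have $|Z_j-\xi_j|\le1$ for $j\in\mathcal I$. Equation (7) then gives $d\ge(1-3\delta)ws\Lambda$ for large $N$. Thus
$$|T_i|\le\frac{|\theta_ih_i|}{2(1-3\delta)ws\Lambda}+\mathbf 1_{\mathcal E^c}.$$
This implies $\|T_i\|_{L^2}\to0$, so the second term of $b_i$ is $o(|e_i|)$. By (7), $\mathbb E[Ah_i^2]\le2s^2+Ce_i^2$ and $\|Ah_i\|_{L^2}\le Cs$. The first term therefore has magnitude at most
$$\frac{q|\theta_i|}{(1-3\delta)w}+\frac{C|e_i|}{\Lambda}+Cq\Lambda\sqrt\gamma.$$
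Let $N\to\infty$ and then $\delta\to0$.

*Proof of (c).* Lemma 3.2 and (7) give $F_i=\mathbb E[a_i(\rho_0^2e_i+sA\sqrt SZ_i)]$. Hence $F_ie_i\ge0.26e_i^2-Cs|e_i|$, which settles the case $|e_i|\ge K_0s$ for a large constant $K_0$.

Suppose $0<|e_i|<K_0s$ and $\theta_ie_i\ge0$. Then $e_i\mathbb E[Ah_iT_i]\ge0$, and $T_i\le0$ whenever $h_ie_i<0$. By (3) and (6),
$$2F_i/e_i\ge\mathbb E[\rho_0^2(1-T_i)]-o(1)\ge\mathbb E[\rho_0^2\mathbf 1_{h_ie_i<0}]-o(1).$$
Since $\operatorname{Var}Z_i\ge1-K_0^2\gamma/2$, equation (7) bounds the right side below by $\mathbb P(\mathcal N(0,1)<-K_0)-o(1)$. ∎

### B.4 Proof of Theorem 3.4

After flipping signs of input coordinates, we may assume $\theta_i^*>0$. We argue along an arbitrary sequence of admissible initial points, which gives the claimed uniformity. Write $q_N(c)=\sqrt{R(\theta^{(c)})/n}$. This converges uniformly to $q(c)$ on $[0,1+2\lambda]$.

**Sign of $\Gamma$.** We have $q(c)^2=\ell^2(1-c/(1+2\lambda))^2+q_0^2$ for a constant $q_0$, and $\ell>0$.

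In case (i), $q(c)/(1-c)$ is strictly increasing on $(0,1)$, so $\Gamma(c)/(1-c)$ is strictly decreasing. Extending $\Gamma$ continuously to zero, we get $\Gamma>0$ on $[0,c_*)$ and $\Gamma<0$ on $(c_*,1+2\lambda]$.

In case (iii),
$$\Gamma(c)=(1-c)\Big(1-\frac{\ell}{\max(w_G,w_U/c)}\Big).$$
Thus $c_*=w_U/\ell$, with $\Gamma>0$ on $[0,c_*)$ and $\Gamma<0$ on $(c_*,1)$.

**The limit set.** Ungated coordinates converge monotonically to $\theta_i^*/(1+2\lambda)$. For $i\in G$, Lemma B.1(c) gives $\dot\theta_i\ge c_1w_0$ when $\theta_i\le0$, and $\dot\theta_i\le-c_1e_i$ when $\theta_i>\theta_i^*$. Every trajectory is therefore bounded. Its set $\Omega$ of limit points is compact, is invariant in both time directions, and satisfies $0\le\theta_i\le\theta_i^*$.

Let $\bar c$ and $\underline c$ be the maximum and minimum of $(1+2\lambda)\theta_i/\theta_i^*$ over $\theta\in\Omega$ and $i\in G$. Throughout $\Omega$,
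$$q_N(\bar c)\le q\le q_N(\underline c).\tag{8}$$
At a point and coordinate attaining either extreme value $c$, invariance forces $\dot\theta_i=0$. This reads
$$b_i=(1-c)\theta_i^*.\tag{9}$$
Since $b_i=0$ when $\theta_i=0$, we have $\underline c>0$.

**A barrier in case (iii).** Fix $c'\in(\max(c_0,c_*),1)$. Consider the box with $\theta_i/\theta_i^*\in[0,c']$ on $G$ and $\theta_i/\theta_i^*\in[0,1]$ on $U$. Inside it, $q\ge q_N(c')$ and $\|\theta\|_\infty\le\max(c'w_G,w_U)$. On a gated upper face, Lemma B.1(a) gives
$$2\dot\theta_i\le\theta_i^*\Gamma(c')+o(1)<0.$$
The other faces cannot be crossed, by the preceding step. The box is thus forward invariant, and $\bar c\le c'$.

**Upper bound in cases (i) and (iii).** Let $\bar c\to c$ along a subsequence. We first check that $q(c)>0$. For $\lambda=0$, this follows from $q(1)>0$ in (i) and from $c\le c'$ in (iii). For $\lambda>0$, it could fail only if $c=1+2\lambda$. Then $e_i\to0$ at the maximizing coordinate, and (3) gives $b_i\ge-C|e_i|\to0$. This contradicts (9).

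Suppose $c>c_*$. Apply Lemma B.1(a) at the maximizer, with $w=\max(\bar cw_G,w_U)/(1+2\lambda)$. Equations (8) and (9) give $\Gamma(c)\ge0$, a contradiction. Hence $\limsup\bar c\le c_*$. By (8), $q$ is also bounded away from zero on $\Omega$.

**Lower bound.** In case (ii), we may suppose $\underline c<1$, since otherwise $\Omega=\{\theta^*\}$. At the minimizer, $|e_i|\le K_0s$ for large $N$. In cases (i) and (iii), this holds because $s\to\infty$. In case (ii), it follows from $F_i=0$ and Lemma B.1(c).

For fixed small $\delta>0$, a constant fraction of all coordinates are at least
$$w=(1-\delta)\frac{\max(\underline cw_G,w_U)}{1+2\lambda},$$
and $\theta_i\le2w$. Apply Lemma B.1(b), use (8) and (9), and let $\delta\to0$ after $N\to\infty$. This gives
$$1-\underline c\le\frac{q_N(\underline c)}{\max(w_G,w_U/\underline c)}+o\big(q_N(\underline c)+|e_i|\big).\tag{10}$$
In cases (i) and (iii), this says $\Gamma(\underline c)\le o(1)$. Thus $\liminf\underline c\ge c_*$, which proves (4).

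In case (ii), $q_N(\underline c)=(\ell+o(1))(1-\underline c)$ and $|e_i|\le w_G(1-\underline c)$. Dividing (10) by $1-\underline c$ gives $1\le\ell/\max(w_G,w_U)+o(1)$. This is false for large $N$, so $\Omega=\{\theta^*\}$. ∎

### B.5 Proof of Corollary 3.5

For the first two rows, $\ell=\lim\sqrt{|G|/n}$. Above threshold, $c_*=0$ under full gating and $c_*=1/\ell$ under partial gating. The risk is $|G|(1-c_*)^2+o(N)$.

For the last row, $\Gamma(c)=1-c-q(c)$, so $c_*>0$ exactly when $q(0)<1$. In that case $(1-c_*)^2=R/n+o(1)$, which gives $R=NR/n+\nu^2+o(N)$. ∎

### B.6 Proof of Theorem 4.1

Flip signs so that the new target has all entries equal to one. By symmetry, the flipped head coordinates, the unflipped head coordinates and the representation coordinates have common values $X$, $Y$ and $V$. These start at $-1$, $1$ and $1$. The limiting normalized risk is
$$\mathcal R=\tfrac12(1-X)^2+\tfrac12(1-Y)^2+P(1-V)^2.$$

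Use time $u=\tau/2$. Parts (a) and (b) of Lemma B.1, with $w=\|\theta\|_\infty$, show that the equation for a gated value $z$ converges to
$$z'=1-z-\mu z,\qquad\mu=\frac{\kappa\sqrt{\mathcal R/2}}{\max(|X|,|Y|,|V|)}.$$
Ungated values satisfy $z'=1-z$. The convergence is uniform on compact sets where $\mathcal R$ and the denominator are positive. For small $\kappa$, the limiting solution stays in such a set over the horizon. Grönwall's inequality then shows that the four limits exist.

The denominator equals one under output-only and hidden-only gating. Under full gating, $V=Y$, and the linear equations for $Y\pm X$ give $|X|\le Y$, so the denominator is $Y$. Each system is therefore smooth in $\kappa$ near zero, and the following expansions are uniform over the horizon.

**Head gating improves on no gating.** At $\kappa=0$, we have $X=1-2e^{-u}$ and $\mathcal R=2e^{-2u}$. Under both output-only and full gating, $\mu=\kappa e^{-u}+O(\kappa^2)$. Solving the first-order equations gives
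$$X=1-2e^{-u}+\kappa e^{-u}\psi(u)+O(\kappa^2),\qquad Y=1-\kappa ue^{-u}+O(\kappa^2),$$
where $\psi(u)=2-2e^{-u}-u$. Hence
$$\mathcal R=2e^{-2u}-2\kappa e^{-2u}\psi(u)+O(\kappa^2).$$
The function $\psi$ is first positive and then negative, and $\int_0^\infty e^{-2u}\psi(u)\,du=1/12$. Every integral of $e^{-2u}\psi$ over $[0,T/2]$ is therefore positive. Both placements beat no gating for small $\kappa$.

**Output-only gating improves on full gating.** The two risks differ by $O(\kappa^2)$, so the numerators of $\mu$ differ by $O(\kappa^3)$. The denominators then give $\mu_{\rm full}-\mu_{\rm output}=\kappa^2ue^{-2u}+O(\kappa^3)$. Consequently,
$$X_{\rm full}-X_{\rm output}=\kappa^2e^{-u}I(u)+O(\kappa^3),\qquad I(u)=\int_0^uve^{-v}(2e^{-v}-1)\,dv.$$
The difference in $Y$ changes $\mathcal R$ only by $O(\kappa^3)$. Thus
$$\mathcal R_{\rm full}-\mathcal R_{\rm output}=\kappa^2e^{-2u}\big(Pu^2-2I(u)\big)+O(\kappa^3).$$
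The leading coefficient is positive for $u>0$, because $I(u)<u^2/2$ and $P\ge1$.

**Hidden-only gating is worst.** Its head follows the ungated trajectory, while $V<1$ for $u>0$. ∎

### B.7 Proof of Theorem 5.1

Take $c\le1/20$, so that $\delta\le1/20$. Work in the region where $M:=\|W\|_\infty\le\delta/p$ and $\|\phi_j-\phi_j(0)\|\le\delta$ for all $j$. There $\|\phi^\top W\|\le2\delta$. With $e=\phi^\top W-v^*$ and $R=\|e\|^2$,
$$0.9\le\|e\|\le1.1,\qquad\|e\|_\infty\le3\delta,\qquad|\langle\phi_j,e\rangle|\le5\delta.$$

Define $h\in\mathbb R^D$ as in Appendix A, and let $H_j=\langle\phi_j,h\rangle$. The averaged utilities are $-W_jH_j$ in the head and $-W_j\phi_{jk}h_k$ in the representation. All are functions of $h$, so the conditional identity of Lemma 3.2 gives
$$-2\dot W_j=\langle\phi_j,e\rangle(1+\mathbb E[BT_j])+\mathbb E[AH_jT_j],\qquad T_j=\tanh\frac{W_jH_j}{2d}.$$
The first term has magnitude at most $C\delta$.

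Suppose $|W_j|=M\ge d_0\sqrt n$. For an absolute constant $C$, the following hold together with probability at least $1/2$:
$$Q\le C,\qquad C^{-1}\le S\le C,\qquad\rho_0^2\ge C^{-1},\qquad\|Z\|_\infty,\|\phi Z\|_\infty\le C\Lambda,\qquad|H_j|\ge s/C.$$
The first four conditions follow from Markov's inequality, (5) and a Gaussian union bound. For the last, $H_j$ is normal given the residuals, with variance $s^2S(\|\phi_j\|^2-\langle\phi_j,e\rangle^2/R)\ge s^2S/2$.

Since $s\Lambda\ge n^{-1/2}$, equation (7) gives $d\le CMs\Lambda$ on this event. The integrand $\operatorname{sgn}(W_j)AH_jT_j$ is nonnegative everywhere. Its expectation is therefore at least an absolute constant times $s/\Lambda=\|e\|/\sqrt n$. For sufficiently small $c$, this dominates $C\delta$, and
$$\frac{d}{d\tau}|W_j|\le-\frac{c_2}{\sqrt n},$$
with $c_2>0$ independent of $c$.

While the flow remains in the region, it follows that
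$$M(\tau)\le\max\big(M(0)-c_2\tau/\sqrt n,\ d_0\sqrt n\big).$$
The drift is strictly inward at $M=\delta/p$, so the flow cannot exit there. Also $\|\dot\phi_j\|=|W_j|\,\|e\|/2\le M$. Choose $c\le c_2$. For $\tau\le c/(4d_0n)$,
$$\|\phi_j(\tau)-\phi_j(0)\|\le\frac{M(0)^2\sqrt n}{2c_2}+d_0\sqrt n\,\tau\le\frac\delta2+\frac\delta4.$$
The flow therefore stays in the region throughout this interval. ∎

## C EXTENDED RELATED WORK

### C.1 Utility gating

Elsayed & Mahmood (2024) introduce the gate. Their convergence appendix suggests a growing batch or a decreasing step size for reaching a stationary point. Theorem 3.4 shows that taking the constant step size to zero does not suffice for the gate in (1). Anonymous (2026) introduce the placement comparison and prove curvature and tracking results for gates that are deterministic functions of the parameters. That model omits the sample dependence responsible for our results.

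### C.2 Bias in adaptive optimizers

Reddi et al. (2018) show that Adam can fail on convex problems. Zhou et al. (2019) and Taniguchi et al. (2024) trace such failures to correlation between the multiplier and the gradient, and Remark 3.6 borrows their remedy. Zhang et al. (2022) identify convergent and divergent regions of Adam's smoothing parameters. Dereich & Jentzen (2024) prove convergence to zeros of a modified vector field. Nayak et al. (2026), Kar (2026) and An & Huo (2026) study related biases in language modeling and policy comparison.

To our knowledge, this literature contains neither a capacity result for utility gating nor the sharp high-dimensional threshold and risk formulas obtained here.

### C.3 Proof techniques

Lemma 3.1 is an instance of the ODE method (Ljung, 1977). Gaussian conditioning and comparison at extreme points of a limit set are standard. Shrinkage proportional to $\sqrt R$ also occurs in the square-root lasso (Belloni et al., 2011), where it is introduced deliberately.

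## D SCOPE AND LIMITATIONS

The theorems concern the averaged flow. They describe (1) when $\eta\to0$ before the horizon grows, and they do not quantify how small $\eta$ must be. The sharp constant requires isotropic Gaussian inputs, batch size one and Assumption 3.3. It may be approached slowly, because the error terms decay logarithmically. The noiseless critical case $\ell=\max(w_G,w_U)$ is not covered.

Theorem 4.1 concerns additive blocks. In a composed network, representation utilities shrink together with the head, which is why output-only gating can stall in Theorem 5.1.

We prove nothing about ReLU classifiers. At $\beta=0.999$, the supervised networks of Anonymous (2026) would have $n$ of roughly 50,000–55,000. This lies above their head sizes of 1,510–15,100 and below their total sizes of 282,160–968,560, but the comparison is only suggestive. Repeating their experiments with a delayed gate would test whether the mechanism identified here explains their results.
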